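# Transition rates from warm starts: Polynomial-time bounds for two log-concave modes, and a lower bound for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warm starts at the modes of a multimodal distribution make it possible to sample without crossing the barriers between the modes. We ask whether they also reveal how, and how often, the dynamics crosses. Let $\pi$ be a mixture of two smooth, strongly log-concave densities on $\mathbb R^d$, accessible only through an oracle for the mixture. Given one sample from each component, we compute the exponentially small spectral gap of the Langevin diffusion to relative error $\varepsilon$, and sample a transition path. The running time is polynomial in the dimension, the condition number, the distance between the modes, the logarithm of their weight ratio and $1/\varepsilon$. No reaction coordinate, saddle point or low-temperature limit is used. The algorithm anneals the overlap of the two components after Gaussian smoothing. This overlap is log-concave, and we show that it can be evaluated from the mixture oracle until it is within a polynomial factor of the unsmoothed overlap. For three components, we prove that even an $e^d$-approximation of the gap requires $e^{\Omega(d)}$ queries.

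## 1 Introduction

A basic model in both statistics and chemical physics is the Langevin diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,$$
with stationary density $\pi\propto e^{-V}$. When $\pi$ has two modes, the diffusion may stay in one of them for an exponentially long time. Its long-time behavior is then described by the weights of the modes and by the spectral gap $\lambda$, which sets the rate of transitions.

Warm starts help with the weights. The Annealed Leap-Point Sampler [TMR21] cools the target and teleports between known modes. Lee and Santana-Gijzen [LS25] prove polynomial bounds for a variant, Re-ALPS, which tilts the target towards each warm start. These algorithms succeed by avoiding the barrier. The rate is harder, because it is determined by a region of exponentially small probability that the warm starts do not locate. Methods with guarantees for rates are usually told where this region is, through a saddle point or a reaction coordinate.

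In this paper, we show that for two log-concave modes the warm starts are enough. We give a polynomial-time algorithm that computes $\lambda$ to relative error $\varepsilon$ and samples a trajectory conditioned on making the transition. The barrier may be purely entropic, and the components are never queried separately. To our knowledge, no polynomial-time algorithm was known for this class even for approximating $\lambda$ within a polynomial factor. We also show that the result fails for three log-concave components, and for two components that only satisfy Poincaré inequalities.

There are two technical challenges. First, the oracle shows only the component that dominates at the query point, while the rate depends on the minimum of the two. We follow both components through a sequence of Gaussian tilts, including tilts under which one has exponentially small weight. Such terms are discarded as "bad" components in [LS25], but they carry the information we need. Second, this procedure breaks down a polynomial factor short of the barrier, where its errors can be more frequent than the transitions to be counted. We show that the tilts along which both components come close to breaking down define a dividing surface, and that this surface can be sampled to any polynomial accuracy.

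### 1.1 Computing rates with different kinds of advice

**A saddle point.** The Eyring–Kramers formula expresses $\lambda$ through the values and Hessians of $V$ at the minima and the saddle [BGK05, MS14]. Saddles can be sought by level set methods [LP11]. The formula describes the zero-temperature limit of a fixed potential. At fixed temperature in high dimension there may be no saddle at all (Example 4.1).

**A reaction coordinate or strata.** Reactive flux methods [Cha78, MSD16], forward flux sampling [AWW05] and multilevel splitting [CG07] take a coordinate or dividing surface as input, and their efficiency depends on its quality [DD09]. Stratification reduces the variance of equilibrium averages [DTVW20], and given macrostates admit arbitrarily accurate renewal models [AJP23]. Cheng and Weare [CW24] obtain relative accuracy for rare events with a sample size polynomial in the number of states.

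**Warm starts.** Transition path sampling [DBCC98] and learned committors [WD26] aim to work from the two end states alone. We know of no polynomial bound for them on our class. The quantum algorithm of [KAMW26] has cost polynomial in the time horizon and the inverse accuracy. The guarantees of [LS25, KLV25] concern sampling from $\pi$. Analytic bounds on the gap of a mixture [MR02, CM10] are stated in terms of the components and do not determine the prefactor.

**Theoretical tools.** We use annealed importance sampling [Nea01], log-concave sampling [AK91], and the higher-order spectral gap of mixtures [KLV25]. Our random tilts are those of stochastic localization [Eld13, EM22]. The idea of improving polynomial-factor estimates on a tree is due to Sinclair and Jerrum [SJ89], and we implement it by splitting [KH51]. The final shooting step is a form of the reactive flux method, closest to [MSD16]. Hiding mass in a random direction is a lower-bound technique of [GLR18].

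### 1.2 Problem statement and assumptions

Let $\pi=f_1+f_2$ be a probability density, with $f_i=e^{-V_i}=w_i\pi_i$ and each $\pi_i$ a probability density. An oracle returns $V=-\log\pi$, up to an unknown additive constant, and $\nabla V$.

**Assumption 1.1.** For a known $\Lambda\ge\max(2,d,1/\varepsilon)$:

1. (Log-concave modes) Each $V_i$ is $1$-strongly convex with $\Lambda$-Lipschitz gradient.
2. (Scale) $|\nabla V_i(0)|\le\Lambda$ for $i=1,2$, and $|V_1(0)-V_2(0)|\le\Lambda$.

The convexity constant $1$ only fixes the unit of length. The weights may be exponentially unbalanced.

Let $p_i=f_i/\pi$ be the posterior probability of component $i$, and let $\mathbf P_\pi$ be the law of the stationary diffusion. The *transition measure* is
$$\Gamma_\tau(dX)=p_1(X_0)\,p_2(X_\tau)\,\mathbf P_\pi(dX).$$
After normalization, it is the law of a trajectory conditioned to start in mode 1 and end in mode 2.

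**Problem 1.2.** Given the oracle and warm starts $x_1\sim\pi_1$, $x_2\sim\pi_2$, estimate $\lambda$ to relative error $\varepsilon$ and sample from the normalized transition measure.

One sample per component is the form of advice proposed in the closing question of [LS25].

### 1.3 Organization of paper

Section 2 describes the algorithm, Section 3 states the results, and Section 4 specifies the subroutines. The proofs are in the Appendix. Appendix A collects facts on mixtures, and Appendix B shows how to follow the components under tilting. Appendix C estimates their overlap, and Appendix D constructs the dividing surface. Appendices E and F prove the two theorems.

### 1.4 Notation

Put $f_0=\min(f_1,f_2)$, and call $w_0=\int f_0$ the *overlap*. For a *tilt* $z=(\beta,h)\in[0,\infty)\times\mathbb R^d$ and $i\in\{0,1,2\}$, let
$$q_z(x)=e^{\langle h,x\rangle-\beta|x|^2/2},\qquad Z_i(z)=\int f_iq_z,\qquad \pi_{i,z}=\frac{f_iq_z}{Z_i(z)},\qquad \pi_z\propto\pi q_z.$$
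Tilting does not change $p_1$ and $p_2$. The Langevin semigroup of $\pi_z$ is $P^z_t$, and its Dirichlet form is $\mathscr E(u)=\int|\nabla u|^2d\pi_z$. The standard Gaussian density is $\gamma$. For a measure $\mu$, we write $|\mu|$ for its mass and $\|\mu\|$ for its total variation norm.

The symbol $\mathrm{poly}$ denotes a quantity at most $\Lambda^c$ with $c$ absolute. Parameters are fixed one after another, and each exponent depends only on earlier choices. The constant $C$ of Theorem 3.1 is fixed last. Replacing $\Lambda$ by a fixed power, we may assume that it exceeds any absolute constant.

## 2 The Algorithm

### 2.1 Leakage and smoothed overlap

**Definition 2.1.** The *leakage* of component $i\in\{1,2\}$ at $z$ is $\theta_i(z)=Z_0(z)/Z_i(z)$. We write $\theta=\max(\theta_1,\theta_2)$.

When $\theta_i(z)$ is small, the diffusion for $\pi_z$ started from $\pi_{i,z}$ behaves as if the other component were absent. This holds however light component $i$ is. So both $Z_1$ and $Z_2$ can be computed along any path of tilts on which $\theta$ stays small.

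To steer such a path from a tilt $z$ to the barrier, set $z(s,\xi)=z+(s^2,s\xi)$ and define the *smoothed overlap*
$$m_s(\xi)=\gamma(\xi)\min_{i=1,2}Z_i(z(s,\xi))=\min_{i=1,2}\int f_i(x)q_z(x)\,\gamma(\xi-sx)\,dx. \tag{2.1}$$
By Prékopa's theorem [Pré73], $m_s$ is a minimum of log-concave functions, hence log-concave. Moreover,
$$\int\theta(z(s,\xi))\,m_s(\xi)\,d\xi=\iint f_0(x)q_z(x)\gamma(\xi-sx)\,dx\,d\xi=Z_0(z). \tag{2.2}$$
Thus the mean leakage under $m_s$ is exactly $Z_0(z)/\int m_s$. We can evaluate $m_s$ at its typical points, and keep increasing $s$, until $\int m_s$ is within a polynomial factor of $Z_0(z)$.

### 2.2 Main algorithm

Using these estimates, Algorithm 3 assigns a point $x$ to mode 1, to mode 2, or to the *dividing surface*, with probabilities $\rho_1(x)$, $\rho_2(x)$ and $\rho_0(x)$. Algorithm 4 produces weighted points that represent the measure $\rho_0\pi$.

We observe trajectories at spacing $\Delta$, and write $X=(X^0,\dots,X^m)$ with $X^k=X_{k\Delta}$ and $\tau=m\Delta$. Define
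$$S(X)=\sum_{k=0}^m\rho_0(X^k),\qquad Y(X)=\frac{\rho_1(X^0)\,\rho_2(X^m)}{\max(S(X),1/2)}\in[0,2].$$

> **Algorithm 1 (main algorithm).**
> 1. Compute estimates $\hat w_1,\hat w_2$ of the weights (Lemma B.2).
> 2. Run Algorithm 4. For each point $x$ it returns, choose $k\in\{0,\dots,m\}$ uniformly, set $X^k=x$, and complete $X$ by two independent runs of the diffusion.
> 3. Give $X$ the weight of $x$ times $(m+1)\hat Y$, where $\hat Y$ is $Y(X)$ with each $\rho_i$ replaced by an empirical frequency.
> 4. Average $\mathrm{poly}$ independent repetitions of steps 2 and 3 to get a measure $\hat\Gamma$.
> 5. Return $\hat w_1$, $\hat w_2$, $\hat\lambda=|\hat\Gamma|/(\hat w_1\hat w_2\tau)$, and a trajectory drawn from $\hat\Gamma/|\hat\Gamma|$.

Whenever a subroutine needs a sample from $\pi_i$, we run the diffusion from $x_i$ for time $\Lambda$.

## 3 Main Result

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds. Suppose that Assumption 1.1 holds and $\lambda\le\Lambda^{-C}$. Given $x_1\sim\pi_1$ and $x_2\sim\pi_2$, Algorithm 1, with suitable $\tau,1/\Delta\le\mathrm{poly}$, uses at most $\Lambda^C$ oracle calls and real arithmetic operations, and:*

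1. *With probability at least $1-\varepsilon$, it estimates $\lambda$, $w_1$ and $w_2$ to relative error $\varepsilon$.*
2. *The law of its trajectory is within $\varepsilon$ in total variation of $\Gamma_\tau/|\Gamma_\tau|$, observed at spacing $\Delta$.*

The probabilities include the randomness of the warm starts. The rates from mode 1 to mode 2 and back are $w_2\lambda$ and $w_1\lambda$ (Lemma A.2), so both are computed. The condition on $\lambda$ says that the diffusion is metastable. When it fails, the relaxation time is polynomial.

**Theorem 3.2.** *Consider mixtures of three components that satisfy the bounds of Assumption 1.1 with $\Lambda=O(d)$, have condition number $O(1)$, and have weights $\Omega(1)$. Suppose an algorithm has the oracle and independent samples from each component, and estimates $\lambda$ within a factor $e^d$ with probability $2/3$. Then it needs $e^{\Omega(d)}$ queries and samples in total. The same holds for mixtures of two components with Poincaré constant $O(1)$.*

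### 3.1 Proof overview

The proof of Theorem 3.1 has four steps.

1. **Separating the components.** Along paths of small leakage we estimate $Z_1$ and $Z_2$. A coupling test stops the path before the leakage is large enough to spoil the estimates (Lemma B.4).
2. **Estimating the overlap.** We anneal $m_s$ until the test stops us. By (2.2), this gives $Z_0(z)$ within a polynomial factor (Proposition C.1). At $z=0$ it already determines $\lambda$ within a polynomial factor.
3. **Building a dividing surface.** Tilt randomly towards a point $x$. If $x$ is deep in one mode, only the other component becomes leaky. As $x$ moves from one mode to the other, there must be a position at which both become slightly leaky before the test stops (Lemma D.2). Such positions have mass at most $\mathrm{poly}\cdot w_0$.
4. **Sampling the surface.** The estimates of step 2 serve as an importance function for splitting, with polynomial relative variance (Proposition D.4). Shooting from the surface then gives the rate.

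## 4 Algorithmic Details

### 4.1 Ingredients: tracking, probing and localization

**Tracking.** $\mathrm{Track}_i$ takes a polygonal path of tilts from $0$ to $z$ and places points $z_0=0,\dots,z_N=z$ on it at equal arc length. It draws $y_0\sim\pi_i$, and obtains $y_k$ by running the diffusion for $\pi_{z_k}$ from $y_{k-1}$ for time $\Lambda$. It returns $y=y_N$ and
$$A=\prod_{k=1}^N\frac{q_{z_k}(y_{k-1})}{q_{z_{k-1}}(y_{k-1})}.$$

**The coupling test.** Given two points and a tilt $z$, run the diffusion for $\pi_z$ from both points for time $\Lambda$, with the same Brownian motion. Answer "same" if the endpoints are within a distance $r_0\ge1/\mathrm{poly}$, fixed in Lemma B.3.

**Probing.** Let $\Theta$ be the set of tilts with $|z|\le\Lambda^{14}$. By Lemma A.1, there is $\sigma\in[1/\mathrm{poly},1]$ such that $Z_0,Z_1,Z_2$ change by a factor at most $\sqrt2$ over distance $\sigma$ in $\Theta$. Tilts this close are *neighbors*. Their leakages differ by a factor at most $2$.

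$\mathrm{Probe}$ takes a sequence of successive neighbors from $0$ to $z$. For $i=1,2$, it returns the median $\hat Z_i$ of $\hat w_iA$ over $O(\Lambda)$ runs of $\mathrm{Track}_i$. It also performs $O(\Lambda)$ trials, each as follows:

1. Take one point from $\mathrm{Track}_1$ and one from $\mathrm{Track}_2$.
2. Evolve them independently under the diffusion for $\pi_z$ for a waiting time $T_{\rm w}$.
3. Apply the coupling test.

Its verdict is "stop" if at least a quarter of the trials answer "same", and "go" otherwise. A sequence is never extended past a "stop".

**Localization paths.** For a spacing $\delta$, let $\beta_j=j\delta$. Under $\mathbb P_x$, let
$$z_j=(\beta_j,h_j),\qquad h_j=\beta_jx+B_{\beta_j},$$
where $B$ is a standard Brownian motion. We write $\mathbb P=\mathbb P_0$. Except in Lemma B.2, the path ends at $\beta_n=\Lambda^7$, and $\delta$ satisfies $1/\mathrm{poly}\le\delta\le(\sigma/4\Lambda^2)^2$.

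### 4.2 A motivating example

**Example 4.1 (A barrier without a saddle).** Let $\pi=\frac12N(0,I)+\frac12N(0,I/2)$. The only critical point of $V$ is its minimum. Yet $w_0\le\int\sqrt{f_1f_2}\le(8/9)^{d/4}$, so $\lambda$ is exponentially small by Lemma A.2. Here the two modes are concentric shells, and the transition passes through a sphere between them. A search for critical points does not see this barrier, but Theorem 3.1 applies.

### 4.3 Algorithm components

Algorithm 2 starts from a tilt $z$ reached by a sequence of probes. It evaluates $m_s$ by extending that sequence.

> **Algorithm 2 (overlap at $z$).** Divide $Q=[-4\Lambda^7,4\Lambda^7]^d$ into small congruent cells, and take equally spaced $0=s_0<\dots<s_L=\Lambda^5$.
> 1. Start at any cell center, with $\hat M=\min(\hat Z_1(z),\hat Z_2(z))$.
> 2. For $k=0,\dots,L-1$, run the lazy Metropolis walk for $m_{s_k}$ on the cell centers, probing the current point and then the proposal at each step. At its last point $\xi_k$, multiply $\hat M$ by the estimate of $m_{s_{k+1}}(\xi_k)/m_{s_k}(\xi_k)$.
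> 3. At the first "stop", or at the end, record $64\hat M$.
>
> Return the median $\hat Z_0(z)$ of $O(\Lambda)$ independent repetitions.

In Algorithm 3, $b$ is a leakage level below which $\mathrm{Probe}$ says "go" (Lemma B.4).

> **Algorithm 3 (classifying a localization path).** For $j=0,\dots,n$:
> 1. If $|h_j|>2\Lambda^2(1+\beta_j)$, or $j\ge1$ and $|z_j-z_{j-1}|>\sigma$, halt with output $\bot$.
> 2. Probe $z_0,\dots,z_j$. On "go", compute $\hat Z_0$ by Algorithm 2. On "stop", set $\hat Z_0=2\min(\hat Z_1,\hat Z_2)$.
> 3. *Mark* each $i\in\{1,2\}$ with $\hat Z_0\ge b\hat Z_i/4$. Marks are permanent.
> 4. If both indices are marked, halt with output $0$. Otherwise, on "stop", halt and output the unmarked index.

We define $\rho_i(x)$ as the probability of output $i$ under $\mathbb P_x$.

A *particle* at level $j$ is a partial run of Algorithm 3 through step $j$, including its random choices. Its *importance* is
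$$I=\hat Z_0(z_j)+\sum_{i\text{ marked}}\hat Z_i(z_j),$$
or $I=0$ if the output is $\bot$.

> **Algorithm 4 (sampling the dividing surface).** The parameters $N_*$ and $T_*$ are fixed in Appendix D.
> 1. Start with one particle at level $0$, of importance $I_0$.
> 2. Each particle that has not halted draws $\mathrm{Poisson}(N_*)$ independent one-step extensions under $\mathbb P$. It keeps each with probability $I_{\rm child}/(N_*I_{\rm parent})$.
> 3. A particle with output $0$ is a *leaf*. For each leaf, with final tilt $z$, and for $i=1,2$, run $\mathrm{Track}_i$ along its path to get $(A,y)$.
> 4. If $\hat w_iA\le2\hat Z_i(z)$, run the diffusion for $\pi_z$ from $y$ for time $T_*$. Return the endpoint with weight $\hat w_iA\,I_0/I_{\rm leaf}$.

## 5 Conclusion and Further Work

For two log-concave modes, warm starts determine the transition rates and the transition paths in polynomial time. We have not optimized the exponents, which are large because the subroutines are nested. Algorithm 2 alone gives the free-energy barrier up to an additive $O(\log\Lambda)$, and it is the most plausible starting point for a practical method.

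**More modes.** In Theorem 3.2, one component conceals the tail of another. It would be useful to find a geometric condition on $M$ modes that excludes this and makes all their rates computable. A second question is whether Theorem 3.1 extends to underdamped Langevin dynamics.

## A Two-Component Mixtures

Until the end of Appendix E, we assume that diffusions are simulated exactly and that independent samples from $\pi_1$ and $\pi_2$ are available.

An $\alpha$-strongly log-concave density satisfies the Poincaré and log-Sobolev inequalities with constant $1/\alpha$. It has Gaussian concentration, and its mean squared distance from its mode is at most $d/\alpha$ [BGL14].

Put $D=V_1-V_2$. We will use the elementary relations
$$|\nabla D(x)|\le2\Lambda(1+|x|),\qquad \nabla V-\nabla V_1=-p_2\nabla D,\qquad \nabla p_1=-p_1p_2\nabla D,\qquad \pi p_1p_2\le f_0,$$
and
$$\int\min(\pi_{1,z},\pi_{2,z})\le\theta(z)\le1. \tag{A.1}$$

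**Lemma A.1.** *Let $i\in\{0,1,2\}$.*

1. *Under $\pi_{i,z}$, we have $|x|\le\frac{\Lambda+|h|}{1+\beta}+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.*
2. *For $|z|\le\mathrm{poly}$, the gradient and Hessian of $\log Z_i$, and $\int|\nabla D|^2d\pi_{i,z}$, are bounded by $\mathrm{poly}$.*
3. *$w_0\ge e^{-\Lambda^2}$.*
4. *If $|h|\le(1+\beta)r$ and $\beta\ge4\Lambda^2(3\Lambda+r)^2$, then $\theta(z)\ge1/2$.*

*Proof.* The potential of $\pi_{i,z}$ is $(1+\beta)$-strongly convex and has a subgradient of norm at most $\Lambda+|h|$ at $0$. This locates its mode and gives (1). The derivatives of $\log Z_i$ are the mean and covariance of $(-|x|^2/2,x)$, so (2) follows.

Strong convexity gives $w_i\le f_i(0)e^{\Lambda^2/2}/\gamma(0)$ for $i=1,2$. On the unit ball, which has volume at least $d^{-d/2}$, we have $f_0\ge e^{-3\Lambda}\max(f_1(0),f_2(0))$. Since $w_1+w_2=1$, this gives (3).

For (4), the log-Sobolev inequality gives
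$$\mathrm{KL}(\pi_{1,z}\|\pi_{2,z})\le\frac{1}{2(1+\beta)}\int|\nabla D|^2d\pi_{1,z}\le\frac12.$$
Apply Pinsker's inequality and (A.1). ∎

**Lemma A.2.** *The spectral gap of $\pi_z$ is at least $\theta(z)/4$. At $z=0$,*
$$w_1w_2\lambda\ge w_0/4,\qquad (w_1w_2-w_0)\lambda\le\mathrm{poly}\cdot w_0.$$
*If $\lambda<1$, then, uniformly in $\tau$,*
$$\big|\,|\Gamma_\tau|-w_1w_2(1-e^{-\lambda\tau})\big|\le\mathrm{poly}\cdot w_0.$$

*Proof.* Let $u_i$ be the mean of a test function $u$ under $f_i/w_i$. Since $f_0\le f_i$, Jensen's inequality gives $(u_i-u_0)^2\le w_i\mathrm{Var}_{\pi_i}(u)/w_0$ for $i=1,2$. Also $\sum_iw_i\mathrm{Var}_{\pi_i}(u)\le\mathscr E(u)$. Hence
$$(u_1-u_2)^2\le2\mathscr E(u)/w_0. \tag{A.2}$$
As $w_0\le2w_1w_2$, it follows that
$$\mathrm{Var}_\pi(u)\le\mathscr E(u)+w_1w_2(u_1-u_2)^2\le\frac{4w_1w_2}{w_0}\mathscr E(u).$$
The same argument applies to $\pi_z$. Since $w_1w_2\le\min(w_1,w_2)$, both lower bounds follow.

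For the upper bound, test with $p_1$. We have $\mathscr E(p_1)\le\int|\nabla D|^2f_0\le\mathrm{poly}\cdot w_0$. Also $\mathrm{Var}_\pi(p_1)=w_1w_2-\langle p_1,p_2\rangle_\pi$, and $\langle p_1,p_2\rangle_\pi\le w_0$.

On the subspace $u_1=u_2=0$ we have $\|u\|^2\le\mathscr E(u)$. So the spectral subspace of $[0,1)$ has dimension at most two. Write $p_1=w_1+\psi+r$, where $\psi$ lies in the eigenspace of $\lambda$ and $r$ in the spectral subspace of $[1,\infty)$. Then $\|r\|^2\le\mathscr E(p_1)$ and $\|\psi\|^2=\mathrm{Var}_\pi(p_1)-\|r\|^2$. The last claim follows from
$$|\Gamma_\tau|=\langle p_1,p_2\rangle_\pi+(1-e^{-\lambda\tau})\|\psi\|^2+\langle r,r-P^0_\tau r\rangle_\pi.\qquad∎$$

In particular, the hypothesis of Theorem 3.1 gives $\theta(0)\le4\Lambda^{-C}$.

**Lemma A.3.** *Let $|z|\le\mathrm{poly}$ and $i\in\{1,2\}$. Start the diffusions for $\pi_z$ and for $\pi_{i,z}$ from $\pi_{i,z}$. Their path laws on $[0,T]$ are within $\mathrm{poly}\cdot\sqrt{T\theta_i(z)}$ in total variation. Moreover,*
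$$\mathbb E_{x\sim\pi_{i,z}}\,\mathrm{TV}(\delta_xP^z_\Lambda,\pi_{i,z})\le\mathrm{poly}\cdot\big(\sqrt{\theta_i(z)}+e^{-\Lambda}\big).$$

*Proof.* The drifts differ by a vector of length $(1-p_i)|\nabla D|$, and
$$\int(1-p_i)^2|\nabla D|^2d\pi_{i,z}\le\theta_i(z)\int|\nabla D|^2d\pi_{0,z}\le\mathrm{poly}\cdot\theta_i(z). \tag{A.3}$$
Girsanov's theorem and Pinsker's inequality give the first claim.

The semigroup $R_t$ of a $1$-strongly convex potential satisfies [Wan10]
$$\mathrm{KL}(\delta_xR_t\|\delta_yR_t)\le\frac{|x-y|^2}{2(e^{2t}-1)}.$$
Averaging over $x,y\sim\pi_{i,z}$ gives $\mathbb E\,\mathrm{TV}(\delta_xR_\Lambda,\pi_{i,z})\le\sqrt d\,e^{-\Lambda}$. The two path laws have the same initial law, so their distance equals the mean distance conditional on the starting point. The triangle inequality finishes the proof. ∎

**Lemma A.4.** *Under $\mathbb P$, each $Z_i(z_j)$ is a martingale. Let $J$ be a bounded stopping time, possibly using independent randomness, and let $E$ be an event determined at time $J$. Then*
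$$\mathbb P_x(E)=\mathbb E[q_{z_J}(x)1_E].$$
*If $\theta_i(z_J)\ge t$ on $E$, then*
$$\int f_i(x)\mathbb P_x(E)\,dx=\mathbb E[Z_i(z_J)1_E]\le w_0/t.$$

*Proof.* The likelihood ratio of $\mathbb P_x$ to $\mathbb P$ through level $j$ is $q_{z_j}(x)$. This gives the martingale property and the identities. Finally, $\mathbb E[Z_i(z_J)1_E]\le\mathbb E[Z_0(z_J)]/t=w_0/t$. ∎

## B Following the Components Under Tilting

**Lemma B.1 (Tracking).** *Let $\ell,1/\zeta\le\mathrm{poly}$. There are $N\le\mathrm{poly}$ and $\bar\theta\ge1/\mathrm{poly}$ with the following property. If a path from $0$ to $z$ has length at most $\ell$ and $\theta_i\le\bar\theta$ on it, then $\mathrm{Track}_i$ can be coupled with $y^*\sim\pi_{i,z}$ so that, with probability at least $1-\zeta$,*
$$y=y^*\quad\text{and}\quad e^{-\zeta}\le w_iA/Z_i(z)\le e^{\zeta}.$$
*For every path, the outputs $(A_i,y^{(i)})$ of $\mathrm{Track}_i$ satisfy*
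$$\sum_{i=1}^2w_i\,\mathbb E[A_i\delta_{y^{(i)}}]=q_z\pi. \tag{B.1}$$

*Proof.* Identity (B.1) follows by induction on $k$, because $\pi=\sum_iw_i\pi_i$ and the $k$th run preserves $q_{z_k}\pi$.

Suppose first that the $y_k\sim\pi_{i,z_k}$ are independent. Then $\log A$ has mean $\sum_k\langle z_k-z_{k-1},\nabla\log Z_i(z_{k-1})\rangle$. By Lemma A.1(2), this is within $\mathrm{poly}\cdot\ell^2/N$ of $\log(Z_i(z)/w_i)$, and the variance is at most $\mathrm{poly}\cdot\ell^2/N$. Chebyshev's inequality gives the estimate.

It remains to compare the actual sequence with independent samples. Let $t_k(x)=\mathrm{TV}(\delta_xP^{z_k}_\Lambda,\pi_{i,z_k})\in[0,1]$. The two sequences can be coupled to agree except with probability $\sum_k\int t_k\,d\pi_{i,z_{k-1}}$. By the entropy inequality,
$$\int t_k\,d\pi_{i,z_{k-1}}\le\mathrm{KL}(\pi_{i,z_{k-1}}\|\pi_{i,z_k})+(e-1)\int t_k\,d\pi_{i,z_k}.$$
The divergence is at most $\mathrm{poly}\cdot(\ell/N)^2$, and Lemma A.3 bounds the last integral. The total is therefore at most
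$$\mathrm{poly}\cdot\big(\ell^2/N+N\sqrt{\bar\theta}+Ne^{-\Lambda}\big).$$
Choose $N$ large, and then $\bar\theta$ small. ∎

The weights are an equilibrium quantity. We include a short argument for them to keep the paper self-contained.

**Lemma B.2 (Weights).** *Let $1/\zeta\le\mathrm{poly}$. If $C$ is large enough, $w_1$ and $w_2$ can be estimated within a factor $e^{\zeta}$ in polynomial time, with failure probability $e^{-\Lambda}$.*

*Proof.* Draw $x\sim\pi_i$, and draw a localization path from $\mathbb P_x$ ending at $z=(\beta,h)$. Completing the square,
$$Z_i(z)=\Big(\int q_z\Big)\,\mathbb E_{\xi\sim\gamma}\,f_i\big(x+B_\beta/\beta+\xi/\sqrt\beta\big).$$
By smoothness, for a large polynomial $\beta$ the expectation is within a factor $e^{\zeta/6}$ of $f_i(x)$ with probability $0.99$. Since $\int(1-p_i)\,d\pi_i\le\theta_i(0)$, the value $f_i(x)$ is within a factor $e^{\zeta/6}$ of $\pi(x)$ with probability $0.99$.

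Choose the spacing so that, with probability $0.99$, the polygon has length at most $\mathrm{poly}$ and $\theta_i$ varies by a factor at most $2$ on each segment. Take $\bar\theta$ from Lemma B.1 for this length and accuracy $\min(\zeta/6,0.01)$. By Lemma A.4, $\theta_i$ reaches $\bar\theta/2$ at some vertex with probability at most $2\theta_i(0)/\bar\theta\le0.01$.

Run $\mathrm{Track}_i$ along the path. Then $\pi(x)A^{-1}\int q_z$ is within a factor $e^{\zeta/2}$ of $w_i$ with probability $0.9$. Take medians of $O(\Lambda)$ repetitions. Normalizing the two estimates to sum to one removes the unknown constant in the oracle. ∎

**Lemma B.3 (Coupling test).** *There is $r_0\ge1/\mathrm{poly}$ such that the following holds for $z\in\Theta$. If the two starting points have laws $\pi_{i,z}$ and $\pi_{j,z}$, the test correctly decides whether $i=j$, except with probability $\mathrm{poly}\cdot(\sqrt{\theta(z)}+e^{-\Lambda})$.*

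*Proof.* Call the two processes $X$ and $X'$. By Lemma A.3, the law of each is close to that of the stationary diffusion of its component.

Suppose $i=1$ and $j=2$, and let $g=\log(\pi_{1,z}/\pi_{2,z})$. By (A.1), both $\pi_{1,z}(g<1)$ and $\pi_{2,z}(g>-1)$ are at most $e\theta(z)$. Thus, up to the stated error, $g(X_\Lambda)-g(X'_\Lambda)\ge2$ and both points lie in a ball of radius $\mathrm{poly}$. On this ball $|\nabla g|=|\nabla D|\le\mathrm{poly}$. Take $r_0$ to be the reciprocal of this bound.

Suppose $i=j$, and let $v=(1-p_i)|\nabla D|$. The noise cancels in $X-X'$, so strong convexity of $V_i$ gives
$$|X_\Lambda-X'_\Lambda|\le e^{-\Lambda}|X_0-X_0'|+\int_0^\Lambda v(X_t)\,dt+\int_0^\Lambda v(X'_t)\,dt.$$
Under the stationary component diffusion, each integral has mean at most $\mathrm{poly}\cdot\sqrt{\theta(z)}$ by (A.3). By Markov's inequality, each of the three terms is below $r_0/3$ up to the stated error. ∎

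**Lemma B.4 (Probing).** *Let $n_0,1/\zeta\le\mathrm{poly}$, with $\zeta\le\min(\varepsilon,10^{-3})$. There are $1/\mathrm{poly}\le b\le a\le\min(\varepsilon,1)/2$ and $T_{\rm w}\le\mathrm{poly}$ with the following property. Take a sequence of at most $n_0$ successive neighbors from $0$ to $z$, with $\theta<a$ at every point before the last. Except with probability $e^{-\Lambda}$:*

1. *$\hat Z_i$ is within a factor $e^\zeta$ of $Z_i(z)$ for $i=1,2$.*
2. *The verdict is "stop" if $\theta(z)\ge a$, and "go" if $\theta(z)<b$.*

*Proof.* On the whole polygon, $\theta\le2a$. Choose $a$ so small that Lemma B.1 applies with length $n_0\sigma$ and accuracy $\zeta/2$, and that the error in Lemma B.3 is at most $0.01$. With weights of accuracy $\zeta/2$, taking medians gives (1).

Suppose $\theta(z)\ge a$. The gap of $\pi_z$ is at least $a/4$, and $\pi_{i,z}/\pi_z\le e^{\mathrm{poly}}$ by Lemma A.1(2,3). So after a time $T_{\rm w}=\mathrm{poly}/a$, the pair in a trial is within $0.03$ in total variation of two independent samples from $\pi_z$. These come from the same component with probability at least $1/2$. The trial therefore answers "same" with probability at least $0.45$.

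Now choose $b$ so that the path distance in Lemma A.3 over time $T_{\rm w}$ is at most $0.01$ whenever $\theta(z)<b$. The trial then answers "same" with probability at most $0.05$. Hoeffding's inequality gives (2). ∎

A correct "go" implies $\theta<a$. The hypothesis of the lemma therefore persists as long as we extend only after "go".

## C Estimating the Overlap

We use the following theorem of Applegate and Kannan [AK91]. Divide a cube in $\mathbb R^d$ into $k^d$ congruent cells. Let $F>0$ be log-concave and vary by a factor at most $2$ on any two adjacent cells. Then the lazy Metropolis walk for $F$ on the cell centers is within $\eta$ of stationarity, from any start, after a number of steps polynomial in $d$, $k$ and $\log(1/\eta)$.

**Proposition C.1.** *There is $K\le\mathrm{poly}$ such that the following holds. Let $z$ satisfy $\beta\le\Lambda^7$ and $|h|\le2\Lambda^2(1+\beta)$. Suppose that $z$ is reached from $0$ in at most $n$ steps between neighbors, with $\theta<a$ at every point. Then Algorithm 2 runs in polynomial time and, except with probability $e^{-\Lambda}$,*
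$$Z_0(z)\le\hat Z_0(z)\le KZ_0(z).$$

*Proof.* **Discretization.** For $s\le\Lambda^5$ and $\xi\in Q$, the tilt $z(s,\xi)$ lies in $\Theta$. So $\log m_s(\xi)$ and $\log\theta(z(s,\xi))$ are $\mathrm{poly}$-Lipschitz in $(s,\xi)$. Choose the cells so that both $m_s$ and $\theta m_s$ vary by a factor at most $2$ on any two adjacent cells. Choose the cells and $L$ so that one step in $\xi$ or in $s$ leads to a neighboring tilt.

Let $M_k$ be the Riemann sum of $m_{s_k}$ over the cell centers, and let $\nu_k\propto m_{s_k}$ be the corresponding probability measure.

By (2.2), $\theta m_s/Z_0(z)$ is the density of $sx+\xi'$, with $x\sim\pi_{0,z}$ and $\xi'\sim\gamma$ independent. It gives $Q$ probability at least $1/2$, by Lemma A.1(1). Therefore
$$Z_0(z)/4\le M_k\int\theta\,d\nu_k\le2Z_0(z). \tag{C.1}$$
In particular, $M_k\ge Z_0(z)/4$ for every $k$. At $s=\Lambda^5$, Lemma A.1(4) with $r=4\Lambda^3$ gives $\theta\ge1/2$ on $Q$, so $M_L\le4Z_0(z)$. Finally, $M_0$ is within a factor $4$ of $\min(Z_1(z),Z_2(z))$.

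**An ideal run.** Consider a run that uses exact values, ignores verdicts, and replaces the last point of stage $k$ by an independent sample $\xi_k\sim\nu_k$. Its $k$th ratio has mean $M_{k+1}/M_k$ and is within a factor $e^{\mathrm{poly}/L}$ of $1$. The running product, divided by its mean, is thus a martingale with variance at most $e^{\mathrm{poly}/L}-1$. For a large polynomial $L$, it stays in $[1/2,2]$ with probability $0.99$, and also $\nu_{k-1}\le2\nu_k$.

Fix the length of each stage so that the mixing error is at most $0.01/L$. Let $n_1\le\mathrm{poly}$ be the total number of probes. None of these choices depends on $a$ or $b$. We now obtain $a$ and $b$ from Lemma B.4, with $n_0=n+n_1+1$ and $\zeta=\min(\varepsilon,10^{-3}/n_1)$.

Throughout stage $k\ge1$, the current point has law at most $2\nu_k$. In stage $0$ the leakage does not depend on the point. Every probe is at a neighbor of the current tilt. So by (C.1), the leakage at each probe in stage $k$ has mean at most $8Z_0(z)/M_k$. By Markov's inequality and a union bound, with probability $0.99$ no probe has $\theta\ge b$ in any stage with
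$$M_k>800\,n_1Z_0(z)/b. \tag{C.2}$$

**The actual run.** Its acceptance probabilities differ from the exact ones by at most $4\zeta$. So with probability $0.97$ its probes are correct and it agrees with the ideal run until it stops.

On the intersection of these events, it cannot stop in a stage satisfying (C.2). At termination, therefore,
$$Z_0(z)/4\le M_k\le800\,n_1Z_0(z)/b,$$
and $\hat M$ is within a factor $16$ of $M_k$. So $64\hat M$ lies in the required interval with probability $0.95$, and the median has the stated failure probability. ∎

## D The Dividing Surface

In this appendix, we assume that the weights, $\mathrm{Probe}$ and Algorithm 2 always meet their specifications. Formally, we replace any invalid output by a valid one, and define $\rho_0,\rho_1,\rho_2$ for the modified procedures. Appendix E accounts for the difference.

Enlarge $K$ so that $K\ge4/b$. A "stop" implies $\theta\ge b$, so $Z_0\le\hat Z_0\le KZ_0$ at every step of Algorithm 3. With $b'=b/(8K)$, the marking rule then satisfies
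$$\theta_i(z_j)\ge b/2\ \Longrightarrow\ \hat Z_0\ge b\hat Z_i/4\ \Longrightarrow\ \theta_i(z_j)\ge b'. \tag{D.1}$$
At a "stop", at least one index is marked. By Lemma A.1(4), Algorithm 3 halts by level $n$.

Call the Brownian motion *regular* if, for all $j$,
$$|B_{\beta_j}|\le\Lambda^2(1+\beta_j)\quad\text{and}\quad|B_{\beta_j}-B_{\beta_{j-1}}|\le\sigma/2.$$
This fails with probability at most $e^{-\Lambda^3}$. If $B$ is regular and $|x|\le\Lambda^2$, the output is not $\bot$. Also $\pi(|x|>\Lambda^2)\le e^{-\Lambda^3}$.

**Lemma D.1 (Classification error).** *Each of $\int\rho_0\,d\pi$, $\int|\rho_1-p_1|\,d\pi$ and $\int|\rho_2-p_2|\,d\pi$ is at most $4w_0/b'$.*

*Proof.* If the output is neither $i$ nor $\bot$, then $i$ was marked. Apply Lemma A.4 at the time of marking. With (D.1) and Lemma A.1(3), this gives
$$\int f_i(1-\rho_i)\le w_0/b'+2e^{-\Lambda^3}\le2w_0/b'.$$
Each of the three integrands is at most $p_1(1-\rho_1)+p_2(1-\rho_2)$. ∎

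Let $e_i(x)=\mathbb P_x(\max_{j\le n}\theta_i(z_j)\ge b)$. Lemma A.4 gives
$$\int f_ie_i\le w_0/b. \tag{D.2}$$
Call a sequence $X^0,\dots,X^m$ *tame* if it lies in the ball of radius $\Lambda^2$ and its steps have length at most $\sigma\Lambda^{-7}$.

**Lemma D.2 (Crossing).** *Every tame sequence satisfies*
$$S(X)\ge1-e_1(X^0)-e_2(X^m)-e^{-\Lambda^3}.$$

*Proof.* Build the localization paths of all the $X^k$ from one Brownian motion. With at least the stated probability, $B$ is regular, $\theta_1$ stays below $b$ on the path of $X^0$, and $\theta_2$ stays below $b$ on the path of $X^m$. We show that one of the paths then has output $0$. Taking expectations proves the lemma.

On each path, $\theta$ reaches $b$ by level $n$. Record the first level at which it does, and an index whose leakage is at least $b$ there. The index is $2$ for $X^0$ and $1$ for $X^m$. So two consecutive points $x,x'$ have different indices $i\ne i'$. Name them so that their levels satisfy $j\le j'$.

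Consider the path of $x'$. Its tilt at level $j$ is a neighbor of the corresponding tilt of $x$, so $\theta_i\ge b/2$ there. At level $j'$ it has $\theta_{i'}\ge b$. Before level $j'$ it has $\theta<b$, so it receives no "stop". By (D.1), both indices are marked by level $j'$, and the output is $0$. ∎

Tracking has an error that we cannot make arbitrarily small, and transitions might concentrate on the part it misses. The final run of length $T_*$ in Algorithm 4 spreads this error out, so that it becomes multiplicative.

**Lemma D.3 (Sampling at a leaf).** *Fix a leaf with tilt $z$. Let $\nu$ be the mean of the weighted points it returns, without the factor $I_0/I_{\rm leaf}$. Then*
$$(1-O(\varepsilon)-r)\,q_z\pi\le\nu\le(1+O(\varepsilon))\,q_z\pi$$
*for some function $r\ge0$ with $\int r\,d\pi_z\le T_*^{-1/2}$.*

*Proof.* The upper bound follows from (B.1), the accuracy of $\hat w_i$, and the invariance of $q_z\pi$.

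On the good event of Lemma B.1, the point from $\mathrm{Track}_i$ is kept and has weight at least $e^{-\varepsilon}Z_i(z)$. Let $k_i(y)$ be the conditional probability that this event fails given $y^*=y$. Then $\int k_i\,d\pi_{i,z}\le\varepsilon$. Put $k=p_1k_1+p_2k_2\in[0,1]$.

Before the final run, the mean measure is at least $e^{-\varepsilon}(1-k)q_z\pi$. By reversibility,
$$\nu\ge e^{-\varepsilon}(1-P^z_{T_*}k)\,q_z\pi.$$

Define $Gu=\sum_ip_i\int u\,d\pi_{i,z}$. This operator is self-adjoint on $L^2(\pi_z)$, with spectrum in $[0,1]$. The quantity $\langle u,u-Gu\rangle$ is the weighted average of the two component variances of $u$. Hence
$$\|u-Gu\|^2\le\langle u,u-Gu\rangle\le\mathscr E(u).$$
The spectral theorem gives $\mathscr E(P^z_Tu)\le\|u\|^2/T$. So $(\mathrm{Id}-G)P^z_T$ and its adjoint have norm at most $T^{-1/2}$.

Finally, $\int k\,d\pi_{i,z}\le\varepsilon+\theta_i(z)\le2\varepsilon$, so $Gk\le2\varepsilon$. Therefore $P^z_{T_*}k\le2\varepsilon+r$, with $r=|P^z_{T_*}(k-Gk)|$. ∎

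**Proposition D.4 (Splitting).** *For a suitable $N_*\le\mathrm{poly}$, Algorithm 4 creates at most $\mathrm{poly}$ particles in expectation. Its output $\hat\mu$ satisfies $\mathbb E|\hat\mu|^2\le\mathrm{poly}\cdot w_0^2$ and*
$$(1-O(\varepsilon))\rho_0\pi-\mu'\le\mathbb E\hat\mu\le(1+O(\varepsilon))\rho_0\pi,$$
*where $\mu'\ge0$ has mass at most $4T_*^{-1/2}w_0/b'$.*

*Proof.* **Branching.** A child of positive importance has a tilt neighboring that of its parent. A newly marked index has $\hat Z_i\le4\hat Z_0/b$. So $I_{\rm child}/I_{\rm parent}=O(K/b)$, and we take $N_*$ to be this bound. Similarly, $w_0\le I_0\le\mathrm{poly}\cdot w_0$.

The children of a particle form a Poisson process whose intensity is $I_{\rm child}/I_{\rm parent}$ times the law of a one-step extension. These ratios telescope. Given the root, the particles at level $j$ therefore have mean measure $(I_j/I_0)\,\mathbb P$, restricted to runs that have not halted before $j$. We set $I_j=0$ on the other runs.

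By (D.1) and Lemma A.4,
$$\mathbb EI_j\le Kw_0+2\sum_{i=1}^2\mathbb E\big[Z_i(z_j)1\{i\text{ marked by level }j\}\big]\le(K+4/b')\,w_0.$$
Summing over $j\le n$ bounds the expected number of particles.

**Mean.** Let $J$ be the halting level, and let $E$ be the event of output $0$. The factor $I_0/I_{\rm leaf}$ cancels the intensity, so $\mathbb E\hat\mu=\mathbb E[1_E\,\nu]$. Lemma A.4 gives $\rho_0\pi=\mathbb E[1_E\,q_{z_J}\pi]$. Now apply Lemmas D.3 and D.1.

**Second moment.** Both indices are marked at a leaf, so each leaf returns total weight at most $2I_0$. It suffices to bound the second moment of the number of leaves.

The expected number of leaves at or below a particle at level $j$ is $H=\mathbb E[I_J1_E\mid\mathcal F_j]/I_j$, where $\mathcal F_j$ is the history of the run. We have $I_J\le(KZ_0+2Z_1+2Z_2)(z_J)$, and we bound the terms separately.

- The conditional mean of $Z_0(z_J)$ is $Z_0(z_j)\le I_j$.
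- If $i$ is already marked, the conditional mean of $Z_i(z_J)$ is $Z_i(z_j)\le2I_j$.
- If $i$ is not yet marked, it must be marked later on $E$. Optional stopping at that time, with (D.1), gives $\mathbb E[Z_i(z_J)1_E\mid\mathcal F_j]\le Z_0(z_j)/b'\le I_j/b'$.

Thus $H\le K+8/b'$ for every particle.

The variance of a sum over a Poisson process is the integral of the second moment of the summand. Applying this at each level, the variance of the number of leaves, given the root, equals $\mathbb E\sum H^2$, summed over all other particles. This is at most $\mathrm{poly}$. ∎

## E Proof of Main Theorem

We prove Theorem 3.1 with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. All path measures below are restricted to the observation times.

**Choice of $\Delta$.** We have $|\nabla V(x)|\le\Lambda(1+|x|)$ and $\int e^{|x|}d\pi\le e^{3\Lambda}$. By Jensen's and Markov's inequalities, the average of $|X_t|$ over $[0,\Delta]$ is at most $2\Lambda^3$, except with $\mathbf P_\pi$-probability $e^{-\Lambda^3}$. Combine this with the Gaussian tail of $B_\Delta$. For some $\Delta\ge1/\mathrm{poly}$, a stationary trajectory is then tame except with probability $O(m)e^{-\Lambda^3}$. For any $m\le\mathrm{poly}$, this is at most $w_0$.

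**Choice of $\tau$.** Define
$$\Gamma'(dX)=S(X)Y(X)\,\mathbf P_\pi(dX)=\rho_1(X^0)\rho_2(X^m)\min(1,2S(X))\,\mathbf P_\pi(dX).$$
By Lemma D.2, a tame trajectory with $S<1/2$ has $e_1(X^0)>1/5$ or $e_2(X^m)>1/5$. So (D.2) gives $\Gamma_\tau(S<1/2)\le10w_0/b+w_0$. Together with Lemma D.1,
$$\|\Gamma_\tau-\Gamma'\|\le(8/b'+10/b+1)\,w_0.$$

Neither this bound nor the error term in Lemma A.2 depends on $\tau$, whereas $w_1w_2\lambda\tau\ge w_0\tau/4$. Choose $\tau\le\mathrm{poly}$ so that both errors are at most $\varepsilon w_1w_2\lambda\tau$. For large $C$ we also have $\lambda\tau\le\varepsilon$. Hence
$$|\Gamma_\tau|=(1\pm O(\varepsilon))\,w_1w_2\lambda\tau\ge w_0,\qquad\|\Gamma_\tau-\Gamma'\|\le O(\varepsilon)|\Gamma_\tau|. \tag{E.1}$$

**The estimator.** With exact $Y$, steps 2 and 3 of Algorithm 1 act in expectation as a positive linear map from measures on $\mathbb R^d$ to measures on trajectories. This map increases mass by a factor at most $2(m+1)$. By reversibility, it sends $\rho_0\pi$ to
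$$\sum_{k=0}^m\rho_0(X^k)\,Y(X)\,\mathbf P_\pi(dX)=\Gamma'(dX).$$

The function $Y$ is $4$-Lipschitz in each of its $m+3$ arguments. So polynomially many runs of Algorithm 3 give $\mathbb E|\hat Y-Y|\le\eta$, for any chosen $\eta\ge1/\mathrm{poly}$ and every trajectory. Proposition D.4 now yields
$$\|\mathbb E\hat\Gamma-\Gamma'\|\le O(\varepsilon)|\Gamma'|+\mathrm{poly}\cdot(T_*^{-1/2}+\eta)\,w_0.$$
Choose $T_*$ and $\eta$ so that the last term is at most $\varepsilon w_0$.

The mass of one repetition has second moment at most $\mathrm{poly}\cdot w_0^2$. Polynomially many repetitions therefore make $\mathrm{Var}|\hat\Gamma|\le\varepsilon^4|\Gamma_\tau|^2$. Chebyshev's inequality, (E.1) and Lemma B.2 give part 1. Part 2 follows from (E.1) and
$$\left\|\mathbb E\frac{\hat\Gamma}{|\hat\Gamma|}-\frac{\mathbb E\hat\Gamma}{\mathbb E|\hat\Gamma|}\right\|\le\mathbb E\left|1-\frac{|\hat\Gamma|}{\mathbb E|\hat\Gamma|}\right|=O(\varepsilon),$$
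where an arbitrary trajectory is returned if $\hat\Gamma=0$.

**Removing the idealizations.** The expected number of subroutine calls is polynomial. Abort after $1/\varepsilon$ times this bound, which changes the output with probability at most $\varepsilon$. Three idealizations remain.

1. *Correct subroutines.* Each call violates its specification with probability at most $e^{-\Lambda}$. The total error is at most $\mathrm{poly}\cdot e^{-\Lambda}$.
2. *Exact diffusions.* Every drift $F$ that we use satisfies $\langle x,F(x)\rangle\le-|x|^2+(\Lambda+|h|)|x|\le\mathrm{poly}$. By Itô's formula and the maximal inequality, all runs stay in a ball of radius $\mathrm{poly}$, except with probability $\varepsilon$. On this ball the drifts are bounded and Lipschitz, with constants $\mathrm{poly}$. Up to the exit time, Girsanov's theorem bounds the relative entropy to the interpolated Euler scheme by $\mathrm{poly}$ times its step size, as in [Dal17]. A step size of $1/\mathrm{poly}$ therefore gives total error $O(\varepsilon)$. For the coupling test, we run both Euler schemes with common noise. The proof of Lemma B.3 then applies to them, with the discretization error of the drift added to $v$.
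3. *Fresh samples.* By Lemma A.3, generating $\mathrm{poly}$ samples from the warm starts changes their joint law by at most $\mathrm{poly}\cdot(\sqrt{\theta(0)}+e^{-\Lambda})$.

No exponent chosen so far depends on $C$, and $\theta(0)\le4\Lambda^{-C}$. Taking $C$ large completes the proof. ∎

## F Lower Bound for Three Components

*Proof of Theorem 3.2.* Let $r=2\sqrt d$ and $R=C_0\sqrt d$, with $C_0$ a large constant. Let $\mathbf e$ be a unit vector. The reference density is
$$\pi^0\propto\gamma(x)+\gamma(x-2R\mathbf e).$$
We regard it as a three-component mixture by splitting the first Gaussian in proportions $c$ and $1-c$, for a small constant $c$.

**Construction.** For a unit vector $u\perp\mathbf e$, put
$$v=(\sqrt{24}\,\mathbf e+u)/5,\qquad s=\langle x,v\rangle,\qquad t=|x-sv|,$$
and
$$W=400(t-r)_+^2,\qquad\phi=\tfrac14(s-40r)_+^2.$$
On $\{s>0\}$, let $\chi\in[0,1]$ be a smooth function of $t/s$ that equals $0$ for $t/s\le1/20$ and $1$ for $t/s\ge1/10$. Set $\chi\phi=0$ elsewhere. Define $\pi^u\propto g_1+g_2+g_3$, where
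$$g_1=c\,\gamma\,e^{-W+\phi},\qquad g_2=\gamma\,(1-ce^{-W+\chi\phi}),\qquad g_3=\gamma(\cdot-2R\mathbf e).$$
Thus $g_1$ has a heavy tail in the direction $v$, and $g_2$ compensates for it outside a narrow cone.

**Convexity.** The function $W$ is convex with bounded Hessian, and $0\preceq\nabla^2\phi\preceq I/2$. So $-\log g_1$ is $\frac12$-strongly convex and $O(1)$-smooth.

Put $U=W-\chi\phi$. Where $\chi\phi>0$, we have $t-r\ge s/40$, so $W\ge s^2/4\ge\phi$. Hence $U\ge0$ everywhere. Since $|\nabla\chi|=O(1/s)$ and $\|\nabla^2\chi\|=O(1/s^2)$, the gradient of $U$ is $O(1)$-Lipschitz.

A nonnegative function with this property satisfies $|\nabla U|^2=O(U)$. Therefore $e^{-U}$ has bounded first and second derivatives. For small $c$, the function $-\log g_2$ is then $\frac12$-strongly convex and $2$-smooth. After rescaling space by a constant, the bounds of Assumption 1.1 hold with $\Lambda=O(d)$.

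**The gaps differ.** Lemma A.2 shows that the gap of $\pi^0$ is at most $d^{O(1)}e^{-R^2/2}$.

Both $g_1/c$ and $g_2/(1-c)$ equal $\gamma$ on the ball $\{|x|\le r\}$, and both have mass $e^{-\Omega(d)}$ outside it. So all three weights are $\Omega(1)$, and $\int\min(g_1,g_2)=\Omega(1)$.

On the ball of radius $r$ about $1.2Rv$, we have $W=0$. Since $|1.2v-2\mathbf e|^2/2<0.37$, on this ball
$$g_1\ge c\gamma(0)e^{-0.36R^2-O(R\sqrt d)},\qquad g_3\ge\gamma(0)e^{-0.37R^2-O(R\sqrt d)}.$$
The ball has volume at least $1/(2\gamma(0))$. For large $C_0$, it follows that $\int\min(g_1,g_3)\ge e^{-0.4R^2}$.

Apply the argument for (A.2) to the pairs $(g_1,g_2)$ and $(g_1,g_3)$, and decompose the variance over the three components. This shows that the gap of $\pi^u$ is $\Omega(e^{-0.4R^2})$. The two gaps differ by a factor exceeding $e^{2d}$, so a successful algorithm distinguishes $\pi^0$ from $\pi^u$.

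**The instances are indistinguishable.** Each normalized component of $\pi^u$ is within $e^{-\Omega(d)}$ in total variation of its counterpart in $\pi^0$. The unnormalized mixtures and their gradients agree outside the set $\{s\ge40r,\ t\le s/10\}$. On this set,
$$\langle x,u\rangle\ge s/5-t\ge|x|/11.$$
For uniformly random $u$, a fixed $x\ne0$ satisfies this inequality with probability $e^{-\Omega(d)}$.

Run the algorithm on $\pi^0$, independently of $u$, and couple its samples with those from $\pi^u$. With $N$ queries and samples, the run on $\pi^u$ is identical except with probability $Ne^{-\Omega(d)}$. Success probability $2/3$ on both instances forces $N=e^{\Omega(d)}$.

Finally, the argument for (A.2) shows that the normalization of $g_1+g_2$ has Poincaré constant $O(1)$. Grouping these two components proves the last assertion. ∎
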